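# THE SIZE OF THE REFERENCE SAMPLE IN GRADE ESTIMATION OF KULLBACK–LEIBLER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler information number of $F_2$ with respect to a continuous distribution $F_1$ on the line is estimated from $n$ observations of $F_2$ and $m$ observations of $F_1$. The grade density is assumed to be bounded and Hölder of order $s\in(0,1]$ in $L^p$, $1\le p<\infty$, with constants large enough to let it vanish on an interval. The minimax mean absolute error is shown to be of exact order
$$(n\log n)^{-s/(1+s)}+n^{-1/2}+(m\log m)^{-s}+m^{-1/2}.$$
It is attained by one rank statistic, which does not depend on the class. The least order of $m$ giving the same rate as a known $F_1$ is also found. Up to logarithms it equals $n^{\max(1,2s)/(1+s)}$.

**1. Introduction.** Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, where $m,n\ge2$, be independent i.i.d. samples from distribution functions $F_1$ and $F_2$. Suppose that $F_1$ is continuous and $F_2\ll F_1$. Then the grade $F_1(Y_1)$ has a density $g$ on $[0,1]$, the *grade density*, and

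$$\theta=\mathrm{KL}(F_2,F_1)=\int_0^1 g(u)\log g(u)\,du. \tag{1.1}$$

Mielniczuk [9] based an estimator on (1.1), using the *reference sample* $X_1,\dots,X_m$ to estimate the grades. He took $m=n$ and proved strong consistency for bounded $g$ by comparing the histogram of the estimated grades with that of the true ones. This comparison suggests a question. How large must the reference sample be for the estimated grades to serve as well as the true ones?

For $0<s\le1$, $1\le p\le\infty$ and $L\ge1$, let $\mathcal F(s,p,L)$ consist of the pairs $(F_1,F_2)$ such that

$$g\le L,\qquad \|g(\cdot+t)-g\|_{L^p(0,1-t)}\le Lt^s\quad(0<t<1). \tag{1.2}$$

No positive lower bound on $g$ is imposed, and $F_1$ need not have a density. The boundedly differentiable grade densities considered in [9] correspond to $s=1$. So do likelihood ratios of bounded variation, with $p=1$. Put

$$R(m,n)=\inf_{\hat\theta}\ \sup_{\mathcal F(s,p,L)}\mathrm E|\hat\theta-\theta|,$$

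where $\hat\theta$ runs over all estimators based on the two samples. We write $m=\infty$ when $F_1$ is known. We prove that, for $p<\infty$ and $L\ge20$, the risk $R(m,n)$ lies between two constant multiples of

$$\rho(m,n)=(n\log n)^{-s/(1+s)}+n^{-1/2}+(m\log m)^{-s}+m^{-1/2}. \tag{1.3}$$

The closest earlier result concerns known $F_1$, when (1.1) is the negative entropy of an observable variable. For essentially the same classes with $2\le p<\infty$, Han, Jiao, Weissman and Wu [5] obtained the first two terms of (1.3) with an estimator that depends on $s$. They also treat higher dimensions and $s\le2$. The nearest neighbour estimator adapts to $s$ on Hölder classes up to logarithmic factors [7].

With $F_1$ unknown, consistency of partition estimators was studied further in [12]. Rates under smoothness of both densities are given in [1] and [15]. The parametric rate under smoothness of $dF_1/dF_2$ on the original scale is obtained in [6]. Hölder conditions on $g$ itself appear in [11], where the approximation rates for (1.1) require $g$ to stay away from zero.

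For distributions on $k$ points with a bounded ratio, the minimax error contains the terms $k/(m\log k)$ and $k/(n\log k)$ (see [3], [4]). Balancing them against a discretization error $k^{-s}$ would suggest the exponent $s/(1+s)$ for both samples. By (1.3), the exponent of $m$ is $\min(s,1/2)$ instead. To our knowledge this dependence on $m$ is new, as is the attainment of (1.3) without knowledge of $s$.

The upper bound is proved in Section 2 and the lower bound in Section 3. The question about the reference sample is answered in Section 4.

We now define the estimator. Put $M=(m\wedge n)/2$ and $N=n/2$, and draw independent Poisson variables $m'$, $n'$ with means $M$, $N$. If $m'>m$ or $n'>n$, the estimate is $0$. Otherwise arrange $X_1,\dots,X_{m'},Y_1,\dots,Y_{n'}$ in increasing order and keep only the resulting word in the letters $X$ and $Y$. Prolong this word indefinitely by independent letters, each equal to $X$ with probability $M/(M+N)$.

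Let $i,j\ge1$. Starting just after one of the $n'$ original letters $Y$, read the word until at least $i$ letters $X$ and at least $j$ letters $Y$ have appeared. Discard the last letter read, and let $\nu_X$, $\nu_Y$ count the remaining letters of each kind. With $H(k)=\sum_{l=1}^k1/l$ and $H(0)=0$, put

$$S_{ij}=N^{-1}\sum\big\{H(\nu_Y)-H(\nu_X)+\log(M/N)\big\},$$

the sum being over the $n'$ starting letters.

Let $\ell_l(x)=\sum_{d=0}^l\binom ld(-x)^d/d!$ be the Laguerre polynomials. For $r\ge1$ define weights $w_{ri}$ by

$$f_r(x)=\frac{\big(\sum_{l<r}(r-l)\ell_l(x)\big)^2}{\sum_{l<r}(r-l)^2}\,e^{-x}=\sum_{i=1}^{2r-1}w_{ri}\frac{x^{i-1}e^{-x}}{(i-1)!},\qquad x>0,$$

and put

$$\hat\theta_r=\sum_{i,j}w_{ri}\,w_{r'j}\,S_{ij},\qquad r'=r+\big\lfloor\tfrac15\log(N/M)\big\rfloor. \tag{1.4}$$

Finally, let $\lambda_r=10^{5r}M^{-1/2}$ and $\tilde\theta_1=\hat\theta_1$. For $r\ge2$ let $\tilde\theta_r$ be the point of $[\hat\theta_r-\lambda_r,\hat\theta_r+\lambda_r]$ nearest to $\tilde\theta_{r-1}$. Our estimator is

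$$\widehat{\mathrm{KL}}=\tilde\theta_{r^*},\qquad r^*=\lceil\log(m\wedge n)\rceil. \tag{1.5}$$

The numerical constants are chosen for convenience in the proofs and are not meant for practical use.

Neighbourhoods enlarged until they meet both samples, with digamma corrections, occur in [13]. Signed combinations of nearest neighbour statistics are used in [1] and [2] to cancel terms of a bias expansion. Our weights instead imitate the distance to the nearest neighbour in a sample about $r$ times larger. This is akin to the extrapolation by a logarithmic factor in [10].

**2. Risk of the rank estimator.** In this section $C$ denotes constants depending only on $s$ and $L$. It is enough to consider $p=1$, which gives the largest class. Extend $g$ by setting $g=1$ on $(1,\infty)$. Then (1.2) yields

$$\int_0^1|g(u+t)-g(u)|\,du\le2Lt^s\quad\text{for all }t>0. \tag{2.1}$$

Let $\mu$ be the probability measure on $[0,1]$ with density $g$, and put

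$$G_u(t)=\int_u^{u+t}g,\qquad g_t(u)=G_u(t)/t,\qquad A_u(\varepsilon)=\min\{t:\ G_u(t)\ge\varepsilon\}.$$

We begin with the error caused by averaging $g$ over the shortest interval starting at $u$ that has length at least $h$ and mass at least $\varepsilon$.

LEMMA 1. *For all $t,h,\varepsilon>0$ we have*

$$\mu\{u:\ G_u(t)<\varepsilon\}=\mu\{u:\ A_u(\varepsilon)>t\}\le3\varepsilon/t \tag{2.2}$$

*and, with $\tau(u)=h\vee A_u(\varepsilon)$,*

$$\int\big|\log g_{\tau(u)}(u)-\log g(u)\big|\,\mu(du)\le C\big(h^s+\varepsilon^{s/(1+s)}\big). \tag{2.3}$$

Proof. For $t\le2$ divide $[0,1]$ into $\lceil1/t\rceil\le3/t$ intervals of length at most $t$. If $u$ lies in the interval with right end $v$ and $G_u(t)<\varepsilon$, then $\mu[u,v]<\varepsilon$. Thus each interval contributes at most $\varepsilon$ to (2.2). For $t>2$ we have $G_u(t)\ge t-1>t/2$, so the set is empty unless $3\varepsilon/t>1$. This proves (2.2).

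Put $b=h\vee\varepsilon^{1/(1+s)}$, $b_k=2^{-k}b$ and

$$\sigma_k(u)=b_k^{-1}\int_0^{b_k}|g(u+v)-g(u)|\,dv,\qquad\sigma=\sum_{k\ge0}\sigma_k.$$

By (2.1), $\int_0^1\sigma\le Cb^s$. Fix a Lebesgue point $u$ with $g(u)>0$ and omit it from the notation. If $b_{k+1}\le t\le t'\le b_k$, then

$$g_t\le2g_{t'},\qquad|g_t-g|\le2\sigma_k,\qquad|g_{t'}-g|\le2\sigma_k.$$

Consequently $g\log(g_t/g_{t'})\le8\sigma_k$. Indeed, for $\sigma_k>g/4$ this follows from the first inequality. For $\sigma_k\le g/4$ we have $g_{t'}\ge g/2$ and may use $\log x\le x-1$.

Inserting the intermediate points $b_k$, we obtain $g\log(g_t/g_{t'})\le8\sigma$ whenever $0<t\le t'\le b$. Letting $t\to0$ gives $g\log(g/g_{t'})\le8\sigma$. Taking $t'=b$ and using $g\log(g_b/g)\le g_b-g\le\sigma_0$ gives $g\log(g_t/g)\le9\sigma$. Hence

$$\int\sup_{0<t\le b}|\log(g_t/g)|\,d\mu\le Cb^s. \tag{2.4}$$

It remains to compare $g_\tau$ with $g_b$ on the set where $\tau>b$. There $\tau=A_u(\varepsilon)$ and $G_u(b)<\varepsilon=G_u(\tau)$, so

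$$|\log(g_\tau/g_b)|\le\log\big(\varepsilon/G_u(b)\big)+\log\big(A_u(\varepsilon)/b\big).$$

By (2.2), each term on the right exceeds $z>0$ on a set of $\mu$-measure at most $3e^{-z}\varepsilon/b$. The integral over $\{\tau>b\}$ is therefore at most $6\varepsilon/b\le6b^s$. Together with (2.4) this proves (2.3). ∎

LEMMA 2. *The function $f_r$ is a probability density with mean $3/(2r+1)$. Moreover, $\sum_iw_{ri}=1$ and $\sum_i|w_{ri}|\le9^r$.*

Proof. The $\ell_l$ are orthonormal for the weight $e^{-x}$, so $\sum_iw_{ri}=\int f_r=1$. Put $c_l=(r-l)_+$ and $P=\sum c_l\ell_l$. The recurrence $x\ell_l=(2l+1)\ell_l-(l+1)\ell_{l+1}-l\ell_{l-1}$ gives

$$\int_0^\infty xP(x)^2e^{-x}dx=\sum_{l\ge0}(l+1)(c_l-c_{l+1})^2=r(r+1)/2.$$

Dividing by $\sum c_l^2=r(r+1)(2r+1)/6$ gives the mean.

The coefficients of $P$ alternate in sign, whence

$$\sum_i|w_{ri}|=\int_0^\infty P(-x)^2e^{-x}dx\Big/\sum c_l^2.$$

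In $L^2(e^{-x}dx)$ the norm of $x^d/d!$ is at most $2^d$, so that of $\ell_l(-x)$ is at most $3^l$. By the Cauchy–Schwarz inequality the last ratio is at most $\sum_{l<r}9^l\le9^r$. ∎

In the next two lemmas we regard both samples as infinite, so that $\hat\theta_r$ is defined for all values of $m'$ and $n'$. The prolonged word then has the law of the order pattern of two independent Poisson processes $\mathcal X$, $\mathcal Y$ on $(0,\infty)$, with intensities $M$ and $Ng$. The original letters correspond to the points in $[0,1]$, which are the grades $F_1(X_l)$ and $F_1(Y_l)$.

We use two facts about a Poisson process $\mathcal P$ with a diffuse intensity measure $\pi$ (see [8], Chapters 4 and 18). They are the Mecke formula and the Poincaré inequality:

$$\mathrm E\sum_{x\in\mathcal P}\phi(x,\mathcal P\setminus\{x\})=\int\mathrm E\phi(x,\mathcal P)\,\pi(dx),\qquad\operatorname{Var}\Phi\le\int\mathrm E(D_x\Phi)^2\,\pi(dx).$$

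Here $\phi$ is nonnegative or integrable, $\Phi=\Phi(\mathcal P)$ is integrable, and $D_x\Phi$ is the change in $\Phi$ when the point $x$ is added.

Let $T_i(u)$ be the distance from $u$ to the $i$th point of $\mathcal X$ on its right. Let $T_i^-(u)$ be the distance to the $i$th point on its left, or to $0$ if there is no such point. Denote by $J_i(u)$ and $J_i^-(u)$ the numbers of points of $\mathcal Y$ in the corresponding open intervals. Let $I_j(u)$ count the points of $\mathcal X$ between $u$ and the $j$th point of $\mathcal Y$ on its right. Then

$$S_{ij}=N^{-1}\sum_{y\in\mathcal Y,\ y\le1}Z_{ij}(y),\qquad Z_{ij}=H\big(J_i\vee(j-1)\big)-H\big(I_j\vee(i-1)\big)+\log\frac MN.$$

Below, $\Gamma_i$ and $\Gamma_j'$ are independent standard gamma variables with shapes $i$ and $j$. Note that $T_i(u)$ is distributed as $\Gamma_i/M$, and the distance from $u$ to the $j$th point of $\mathcal Y$ on its right as $A_u(\Gamma'_j/N)$.

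We record some moment bounds, with $\Lambda=\log(eN/M)$. Since $\log^4(e^3+v)$ is concave, every count $V$ satisfies $\|H(V)\|_4\le C\log(e+\mathrm EV)$. The means of $J_i(u)$ and $J_i^-(u)$ are at most $LiN/M$, and $\mathrm EI_j(u)\le j$ for $u>1$. Thus

$$\begin{gathered}\|H(J_i(u))\|_4+\|H(J_i^-(u))\|_4\le C\Lambda\sqrt i\quad(u>0),\\ \|H(I_j(u))\|_4\le C\sqrt j\quad(u>1).\end{gathered} \tag{2.5}$$

Further, (2.2) implies $\int A_u(\varepsilon)^{1/2}\mu(du)\le C\varepsilon^{1/2}$. As $H(v)^2\le C\sqrt v$, it follows that

$$\int\mathrm EH(I_j(u))^2\,\mu(du)\le C\,\mathrm E\int\big(MA_u(\Gamma_j'/N)\big)^{1/2}\mu(du)\le C\sqrt j. \tag{2.6}$$

In particular $\int\mathrm EZ_{ij}^2\,d\mu<\infty$, and $S_{ij}$ is integrable.

LEMMA 3. *For every $r\ge1$,*

$$|\mathrm E\hat\theta_r-\theta|\le B_r:=C\big\{(rM)^{-s}+(r'N)^{-s/(1+s)}\big\}.$$

Proof. If $V$ is Poisson with mean $v$ and $\gamma$ is Euler's constant, then

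$$\mathrm EH\big(V\vee(j-1)\big)=\gamma+\mathrm E\log(v\vee\Gamma_j). \tag{2.7}$$

Indeed, both sides equal $H(j-1)$ at $v=0$, and their derivatives in $v$ coincide:

$$\mathrm E\frac{\mathbf 1\{V\ge j-1\}}{V+1}=\frac{P(V\ge j)}v=\frac{P(\Gamma_j\le v)}v.$$

Put $h=\Gamma_i/M$ and $\varepsilon=\Gamma_j'/N$. Apply (2.7) to $J_i(u)$ given $\mathcal X$, and to $I_j(u)$ given $\mathcal Y$. We obtain

$$\mathrm EZ_{ij}(u)=\mathrm E\log\frac{G_u(h)\vee\varepsilon}{h\vee A_u(\varepsilon)}=\mathrm E\log g_{\tau(u)}(u).$$

By the Mecke formula, $\mathrm ES_{ij}=\mathrm E\int\log g_\tau\,d\mu$. Summation with the weights in (1.4) replaces the two gamma densities by $f_r$ and $f_{r'}$. Therefore $\mathrm E\hat\theta_r$ is given by the same expression, in which $Mh$ and $N\varepsilon$ are now independent with densities $f_r$ and $f_{r'}$. The assertion follows from (2.3), Jensen's inequality and Lemma 2. ∎

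LEMMA 4. *For every $r\ge1$ we have $\operatorname{Var}\hat\theta_r\le C\,10^{4r}/M$.*

Proof. We bound separately the two terms of

$$\operatorname{Var}\hat\theta_r=\operatorname{Var}\mathrm E(\hat\theta_r\mid\mathcal X)+\mathrm E\operatorname{Var}(\hat\theta_r\mid\mathcal X).$$

Points added beyond $1$ will be handled by the inequality

$$\int_1^\infty P(\Gamma_i>x-1)^{1/2}dx\le Ci, \tag{2.8}$$

which follows from $P(\Gamma_i>t)\le1\wedge2^ie^{-t/2}$. Recall that $N\ge M\ge1$.

By the Mecke formula and (2.7), $\sum_jw_{r'j}\mathrm E(S_{ij}\mid\mathcal X)$ differs by a constant from $\int\Phi_{i,v/N}\,f_{r'}(v)\,dv$, where

$$\Phi_{i,\varepsilon}=\int\log\big(G_u(T_i(u))\vee\varepsilon\big)\,\mu(du)-\int H\big(V_u\vee(i-1)\big)\,\mu(du)$$

and $V_u$ counts the points of $\mathcal X$ in $(u,u+A_u(\varepsilon))$. Add a point $x$ to $\mathcal X$.

The first integrand changes only if $x-T_i^-(x)\le u<x$. Put $y=G_u(x-u)$. The new value of $G_u(T_i(u))$ is at least $y$, and the old one is at most $y+\beta$, where $\beta=LT_i(x)$. With $\alpha=LT_i^-(x)$, the first integral thus changes by at most

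$$\int_0^\alpha\log(1+\beta/y)\,dy=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta)\le\alpha+\beta.$$

We have $\|\alpha+\beta\|_4\le Ci/M$, and there is no change unless $x<1+T_i(1)$. By the Cauchy–Schwarz inequality and (2.8), the mean square of this change has integral at most $Ci^3/M^2$ over $x>0$.

The second integrand changes only if $u<x<u+A_u(\varepsilon)$. These $u$ form a set of $\mu$-measure at most $\varepsilon$, which is empty for $x>1+\varepsilon$. The change is at most $1/(1+V_u)$. Since $V_u$ is Poisson with mean at least $M\varepsilon/L$, we have $\|1/(1+V_u)\|_2\le\sqrt2L/(M\varepsilon)$. The change of the second integral therefore has $L^2$-norm at most $\sqrt2L/M$.

The Poincaré inequality now gives $\operatorname{Var}\Phi_{i,\varepsilon}\le C(i^3+\varepsilon)/M$. Since $f_{r'}$ is a probability density with mean at most $1$, Jensen's inequality lets us average over $\varepsilon$ without a factor depending on $r'$. Summing over $i$ by Minkowski's inequality and Lemma 2, we get

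$$\big(\operatorname{Var}\mathrm E(\hat\theta_r\mid\mathcal X)\big)^{1/2}\le C\,9^rr^{3/2}M^{-1/2}. \tag{2.9}$$

Next add a point $x$ to $\mathcal Y$. We claim that

$$N|D_xS_{ij}|\le|Z_{ij}(x)|\,\mathbf 1\{x\le1\}+H(J_i^-(x))+jH(I_j(x)). \tag{2.10}$$

The first term accounts for the new summand. The count $J_i(y)$ increases, by one, only at the $J_i^-(x)$ points $y\in\mathcal Y$ immediately preceding $x$. At the $l$th of them, counted from $x$, its old value is at least $l-1$. The corresponding harmonic number grows by at most $1/l$, which gives the second term. The count $I_j(y)$ changes only at the $j$ points immediately preceding $x$, and it decreases by at most $I_j(x)$. Since $H(a+b)-H(a)\le H(b)$, this gives the third term.

For $x>1$ we have $D_xS_{ij}=0$ unless $(1,x)$ contains fewer than $i$ points of $\mathcal X$ or fewer than $j$ points of $\mathcal Y$. We use (2.5) and (2.6) for $x\le1$. For $x>1$ we use (2.5), (2.8) and the Cauchy–Schwarz inequality. This yields

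$$\mathrm E\operatorname{Var}(S_{ij}\mid\mathcal X)\le N\int_0^\infty\mathrm E(D_xS_{ij})^2g(x)\,dx\le C(i+j)^4\Lambda^2/N.$$

Hence, by Minkowski's inequality and Lemma 2,

$$\big(\mathrm E\operatorname{Var}(\hat\theta_r\mid\mathcal X)\big)^{1/2}\le C\,10^{r+r'}\Lambda N^{-1/2}\le C\,10^{2r}M^{-1/2},$$

because $10^{r'-r}\le(N/M)^{0.47}$. Together with (2.9) this proves the lemma. ∎

THEOREM 2.1. *Let $0<s\le1$, $1\le p\le\infty$ and $L\ge1$. There is a constant $C=C(s,L)$ such that the estimator (1.5) satisfies*

$$\sup_{\mathcal F(s,p,L)}\mathrm E\big|\widehat{\mathrm{KL}}-\mathrm{KL}(F_2,F_1)\big|\le C\rho(m,n)\quad\text{for all }m,n\ge2.$$

Proof. By Chebyshev's inequality, the event that $m'>m$ or $n'>n$ has probability at most $2/M$. On this event the error is $\theta\le\log L$. We may therefore work with infinite samples. Since $\rho(n,n)\le2\rho(m,n)$ for $m>n$, we may also assume that $m\le n$.

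Put $\zeta_q=\hat\theta_q-\mathrm E\hat\theta_q$ and fix $r\le r^*$. Then $|\tilde\theta_r-\theta|\le\lambda_r+B_r+|\zeta_r|$. The projection of a point onto an interval is no farther from $\theta$ than the larger of two distances: that of the point from $\theta$, and that of the interval from $\theta$. For $q>r$ the $q$th interval is at distance at most $B_r+(|\zeta_q|-\lambda_q)_+$ from $\theta$, since $B_q\le B_r$. Using $|\zeta_q|\le\lambda_q+\zeta_q^2/\lambda_q$, we obtain

$$|\tilde\theta_{r^*}-\theta|\le B_r+2\lambda_r+\sum_{q=r}^{r^*}\zeta_q^2/\lambda_q.$$

By Lemma 4 the last sum has mean at most $CM^{-1/2}$. Consequently, for every $r\le r^*$,

$$\mathrm E|\widehat{\mathrm{KL}}-\theta|\le C\big\{(rm)^{-s}+(r'n)^{-s/(1+s)}+10^{5r}m^{-1/2}\big\}. \tag{2.11}$$

Note that $r'\ge r\vee\frac15\log(n/m)$. If $r=\lceil c\log m\rceil$ with $0<c<1$, then $r'$ is at least a constant multiple of $\log n$. In that case (2.11) is bounded by a constant multiple of

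$$(m\log m)^{-s}+(n\log n)^{-s/(1+s)}+m^{12c-1/2}. \tag{2.12}$$

For $s<1/2$ choose $c$ with $12c<1/2-s$. The first term of (2.12) then absorbs the last one.

For $1/2\le s<1$ fix $a\in(2s/(1+s),1)$. If $m\ge n^a$, choose $c$ with $a(1/2-12c)>s/(1+s)$. The second term of (2.12) then absorbs the last one. If $m<n^a$, take $r=1$ in (2.11), and observe that $r'\ge\frac15(1-a)\log n$ and $m^{-s}\le m^{-1/2}$.

For $s=1$ take $r=1$ in (2.11). ∎

Remark 2.1. Averaging (1.5) over $m'$, $n'$ and the added letters gives a nonrandomized rank statistic. By Jensen's inequality its risk is no larger. If $s$ is known, Lemmas 3 and 4 show that the single statistic $\hat\theta_r$ selected in the proof attains (1.3) in root mean square as well.

**3. Lower bound for the risk.** We use two priors with matching moments and unnormalized Poisson sampling, following Wu and Yang [14]. The smoothness condition requires a moment of the priors to stay bounded, a device used in [5]. The next lemma gives such priors explicitly.

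LEMMA 5. *For every $\beta\ge1$ there are $c_\beta,C_\beta>0$ with the following property. For each integer $K\ge2$ there exist random variables $\xi,\xi'$ with values in $[1,K^2]$ and with the same moments of orders $1,\dots,K$, such that $\mathrm E\xi^\beta,\mathrm E\xi'^\beta\le C_\beta$ and*

$$|\mathrm E\log\xi-\mathrm E\log\xi'|\ge c_\beta,\qquad|\mathrm E\xi\log\xi-\mathrm E\xi'\log\xi'|\ge c_\beta.$$

Proof. Let $q=\lceil\beta\rceil+2$. Let $\mathcal N$ consist of the squares $1,4,\dots,K^2$ and the points $1+i/q$, $1\le i\le q$. Expand into partial fractions

$$Q(z)=\prod_{x\in\mathcal N}\frac x{x+z}=\sum_{x\in\mathcal N}\frac{e_x}{x+z},\qquad e_x=x\prod_{y\in\mathcal N,\ y\ne x}(1-x/y)^{-1}.$$

Since $Q(z)=O(z^{-K-q})$ at infinity, $\sum e_xx^d=0$ for $0\le d\le K$.

Euler's product for the sine gives $\prod_{i\ge1,\,i\ne l}|1-l^2/i^2|=1/2$. For $l\le K$, omitting the factors with $i>K$ increases this product. Hence $|e_{l^2}|\le Cl^{2-2q}$ with $C$ depending only on $q$. The remaining $q$ coefficients are bounded uniformly in $K$, since $\prod_{i\ge2}(1-2/i^2)>0$. Thus $\sum|e_x|x^\beta\le C_\beta$.

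The positive and negative parts of the measure $\sum e_x\delta_x$ have the same mass. This mass lies in $[1,C_\beta]$, because $\sum e_x/x=Q(0)=1$. Let the normalized parts be the laws of $\xi$ and $\xi'$. Using $\sum e_x=\sum e_xx=0$, we find

$$\sum e_x\log x=-\int_0^\infty Q(z)\,dz,\qquad\sum e_x\,x\log x=\int_0^\infty zQ(z)\,dz.$$

Both integrals are bounded away from zero, since $Q(z)\ge\exp(-z\sum1/x)\ge e^{-(q+2)z}$. ∎

THEOREM 3.1. *Let $0<s\le1$, $L\ge20$ and $1\le p<\infty$. There is $c=c(s,p)>0$ such that*

$$R(m,n)\ge c\rho(m,n)\quad\text{for all }2\le m\le\infty,\ n\ge2.$$

*For $p=\infty$ the same holds with the first term of (1.3) divided by $\log^2n$.*

Proof. It suffices to obtain the four terms of (1.3) separately. In the bounds involving $n$ the distribution $F_1$ will be fixed, so they also hold for $m=\infty$.

Let $\psi(x)=4\min(x,1-x)$ on $[0,1]$ and $\psi=0$ elsewhere. Take positive probability vectors $(a_0,\dots,a_k)$ and $(b_0,\dots,b_k)$. On the cell $[l,l+1]$ let $F_1$ have density $a_l$, and let $F_2$ have density $b_l\psi(x-l)$. Then

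$$\theta=\sum_{l=0}^kb_l\log(b_l/a_l)+\int\psi\log\psi. \tag{3.1}$$

The grade density is the maximum of $k+1$ triangular functions with adjacent supports. The $l$th triangle has base $a_l$, height $2b_l/a_l$, and $s$-Hölder constant at most $4b_la_l^{-1-s}$. In particular, if $a_0\ge1/2$, then triangle $0$ has height at most $4$ and Hölder constant at most $16$.

First take $k=1$, $a_0\in[0.5,0.55]$ and $b_0\in[0.7,0.8]$. These pairs belong to $\mathcal F(s,\infty,20)$, and the partial derivatives of (3.1) in $a_0$ and $b_0$ are bounded away from zero. Change $a_0$ by a small multiple of $m^{-1/2}$, or $b_0$ by a small multiple of $n^{-1/2}$. By Pinsker's inequality the law of the data moves by at most $1/2$ in total variation. Le Cam's two-point argument gives

$$R(m,n)\ge c\big(m^{-1/2}+n^{-1/2}\big). \tag{3.2}$$

In view of (3.2), the other two terms need to be proved only when the corresponding sample size is large. The term $(m\log m)^{-s}$ needs to be proved only for $s<1/2$.

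Apply Lemma 5 with $K=\lceil2\log k\rceil$, taking $\beta=p\vee4$ if $p<\infty$ and $\beta=4$ otherwise. Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$ under the first prior and of $\xi'$ under the second. By Markov's inequality we may fix $\kappa\in(0,0.01]$ so that the event

$$\Omega=\Big\{k^{-1}\sum_{l=1}^k(\kappa\xi_l)^\beta\le1\Big\}$$

has probability at least $0.99$ under both priors, for every $k$. For $0<\eta\le\kappa/k$ consider the probability vector

$$W^{-1}(1,\eta\xi_1,\dots,\eta\xi_k),\qquad W=1+\eta\sum\xi_l. \tag{3.3}$$

On $\Omega$ we have $W\le2$. The mean of $W$ is the same under both priors, and its standard deviation is $O(\eta\sqrt k)$. We use (3.3) in two ways.

(a) *Random $F_1$ and fixed $F_2$, for $s<1/2$.* Put $k=\lceil m\log m\rceil$ and $\eta=\kappa/k$. Let $(a_l)$ be the vector (3.3), and set $b_l=(\eta/2)^{1+s}$ for $l\ge1$ and $b_0=1-kb_1$. On $\Omega$ we have $a_0\ge1/2$ and $a_l\ge\eta/2$. The triangles with $l\ge1$ then have heights at most $2$ and Hölder constants at most $4$, so the pair belongs to $\mathcal F(s,\infty,20)$. By (3.1),

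$$\theta=\mathrm{const}+\log W-b_1\sum\log\xi_l.$$

Under each prior, $\theta$ lies within $O_P(k^{-1/2})$ of a nonrandom centre, obtained by replacing $W$ and $\log\xi_l$ by their means. By Lemma 5 the distance $\Delta$ between the two centres is at least $c_\beta kb_1\ge ck^{-s}$. Since $s<1/2$, the fluctuations are $o_P(\Delta)$.

(b) *Fixed $F_1$ and random $F_2$, for $p<\infty$.* Put $k=\lceil(n\log n)^{1/(1+s)}\rceil$, $a_0=1/2$, and $a_l=1/(2k)$ for $l\ge1$. Let $(b_l)$ be the vector (3.3) with $\eta=\kappa(2k)^{-1-s}$. The triangles with $l\ge1$ have heights at most $2K^2k^{-s}\to0$. The increment of the $l$th one over a step $t$ is at most $4\kappa\xi_lt^s$ in absolute value, and vanishes outside a set of length $1/k$. Hence on $\Omega$

$$\|g(\cdot+t)-g\|_p\le16t^s+4t^s\Big(k^{-1}\sum(\kappa\xi_l)^p\Big)^{1/p}\le20t^s,$$

and the pair belongs to $\mathcal F(s,p,20)$ for large $n$. With $U=\eta\sum\xi_l\log\xi_l$, formula (3.1) becomes

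$$\theta=\mathrm{const}+W^{-1}\big\{\log2+U+(W-1)\log(2k\eta)\big\}-\log W.$$

Here $W\ge1$, both $W$ and $U$ are bounded, and both have standard deviation $O(\eta\sqrt k)$. Therefore $\theta$ lies within $O_P(\eta\sqrt k\log k)$ of the centre obtained by replacing $W$ and $U$ by their means. By Lemma 5 the distance between the two centres satisfies $\Delta\ge c\eta k$, and $\eta k$ is of order $k^{-s}$. Again the fluctuations are $o_P(\Delta)$.

We now show that the priors cannot be distinguished. Let $\nu=m$ in case (a) and $\nu=n$ in case (b). Replace the sample whose law is random by a sample of Poisson size with mean $2\nu W$. Its size is at least $\nu$ with probability tending to one. Given the $\xi_l$, its cell counts are independent Poisson variables with means $2\nu$ and $2\nu\eta\xi_l$, $1\le l\le k$. These counts are sufficient, and the law of the other sample is fixed.

For large $\nu$ we have $K\le3\log\nu$ and $\eta\le\kappa/(\nu\log\nu)$. So the random means are at most $v=6\kappa K\le K/(2e^2)$. Expand $e^{-x}x^i/i!$ in powers of $x$ and use the matching moments. The $L^1$-distance between the two mixed laws of a single count is then at most

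$$\sum_{i+j>K}\frac{v^{i+j}}{i!\,j!}=\sum_{d>K}\frac{(2v)^d}{d!}\le\sum_{d>K}\Big(\frac{2ev}K\Big)^d\le e^{-K}.$$

The counts remain independent under each prior. The total variation distance between the two laws of all the data is thus at most $ke^{-K}\to0$.

Take any estimator with maximal risk $\delta$ on $\mathcal F(s,p,L)$. Apply it with the first $\nu$ observations of the Poisson sample, and choose the prior whose centre is nearer to the estimate. By Markov's inequality each error probability is at most $0.01+4\delta/\Delta+o(1)$. Their sum is at least $1-o(1)$, so $\delta\ge\Delta/10$ for large $\nu$. This gives the term $(m\log m)^{-s}$ in case (a), for every $p\le\infty$, and the term $(n\log n)^{-s/(1+s)}$ in case (b).

For $p=\infty$ repeat case (b) with $\kappa=K^{-2}$. Then $\kappa\xi_l\le1$ always, and the pair belongs to $\mathcal F(s,\infty,20)$. The rest of the argument is unchanged, with $\eta k$ now of order $k^{-s}/\log^2n$. ∎

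**4. Application to the choice of the reference sample.** Put

$$m_n^*=\begin{cases}n^{1/(1+s)}(\log n)^{-s/(1+s)}&\text{if }0<s<1/2,\\(n\log n)^{2s/(1+s)}&\text{if }1/2\le s<1,\\ n&\text{if }s=1.\end{cases}$$

THEOREM 4.1. *Let $0<s\le1$, $1\le p<\infty$ and $L\ge20$, and let $m_n\ge2$ be integers. Then*

$$R(m_n,n)=O\big(R(\infty,n)\big)\quad\text{if and only if}\quad m_n^*=O(m_n).$$

*In that case the maximal risk of the estimator (1.5) is $O(R(\infty,n))$.*

Proof. A known $F_1$ can be used to simulate a reference sample, so $R(\infty,n)\le R(n,n)$. By Theorems 2.1 and 3.1, $R(m,n)$ is therefore of exact order $\rho(m,n)$ for $2\le m\le\infty$. The first condition of the theorem is thus equivalent to

$$(m_n\log m_n)^{-s}+m_n^{-1/2}=O\big((n\log n)^{-s/(1+s)}+n^{-1/2}\big).$$

On the left the first term dominates for $s<1/2$ and the second for $s\ge1/2$. On the right the first term dominates for $s<1$ and the second for $s=1$. Solving for $m_n$ in the three cases gives $m_n^*$. The last assertion follows from Theorem 2.1. ∎

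Remark 4.1. On these classes, a reference sample of the same order as $n$, as in [9], is necessary only for $s=1$. The required size is not monotone in the smoothness. Its exponent decreases from $1$ to $2/3$ as $s$ grows to $1/2$, and then returns to $1$. For $s<1/2$ the size $m_n^*$ is smaller, by a factor of order $\log n$, than the number of cells in construction (b). Thus the rate available for known $F_1$ is attained although most of those cells contain no reference observation.

Remark 4.2. For the ordinary Hölder class ($p=\infty$, $L\ge20$), Theorems 2.1 and 3.1 give the exact order $(m\log m)^{-s}+m^{-1/2}$ whenever $m=O(m_n^*)$. For larger $m$ they determine the risk only up to a factor $\log^2n$.
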